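# How Many Repeated Pairwise Comparisons Are Needed When Users Remember Their Answers?

Claude

*Autonomous unpublished manuscript*

## Abstract

Aiyer and Shao (2026) showed that $\Theta(\log(1/\varepsilon))$ repeated comparisons per user-task context are necessary and sufficient to rank models whose population-average utilities differ by $\varepsilon$, provided that every repetition is answered independently. We determine the repetition budget when users remember their earlier answers. If each context has its own unknown memory, of unbounded length, that fades geometrically and favors neither model, the budget is still $\Theta(\log(1/\varepsilon))$. If part of the memory is common to all contexts, the budget can be far smaller. Under shared exponentially weighted memory it is $\Theta(\log\log(1/\varepsilon))$. If the platform chooses the delay between questions and users share a forgetting curve, the budget stops growing altogether. Exactly three comparisons are then needed for every small $\varepsilon$, even when the curve is unknown and each context has its own tendency to repeat its last answer. These guarantees use a number of contexts polynomial in $1/\varepsilon$.

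## 1 Introduction

Leaderboards for language models are built from pairwise votes cast by users who disagree with one another. A natural goal is to order the models by their average utility over users and tasks. Gölz et al. (2025) showed that this is impossible from one Bradley–Terry (BT) comparison per user. Aiyer and Shao (2026) showed that repetition solves the problem. To resolve utility gaps of size $\varepsilon$, it is necessary and sufficient to ask the same question $\Theta(\log(1/\varepsilon))$ times in each context.

Both halves of their result assume that the repeated answers are conditionally independent. A person who is asked the same question again, however, knows what they said before. Dependence on past choices is a standard part of models of repeated choice (Heckman, 1981; Guadagni and Little, 1983).

This dependence changes what repetition measures. Let $\sigma(x)=1/(1+e^{-x})$, and consider a user with BT log-odds $x$ who gives a bonus $a$ to the model they chose last. Their long-run odds of choosing the first model are $\sigma(x-a)/\sigma(-x-a)$. As $a$ grows from $0$ to $\infty$, the logarithm of these odds moves from $x$ to $2x$. An estimator based on win frequencies therefore counts a stubborn user up to twice, and more repetitions do not remove the error. We ask:

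*How many repeated comparisons per context does it take to rank models by average utility when each answer can influence the later ones?*

Memory has two opposing effects. It adds unknown parameters to every context, possibly infinitely many. It also changes the odds at which the question is answered, so that a repetition can reveal something that an independent copy would not. We show that the first effect costs only a constant factor when memory fades, while the second can remove all dependence of the budget on $\varepsilon$.

**Our Contributions.** We give matching upper and lower bounds in three settings.

- **Private Memory.** The budget remains $\Theta(\log(1/\varepsilon))$ when each context has an arbitrary, unknown, geometrically fading memory that treats the two models symmetrically. The same holds for serially correlated noise. Without fading, no finite budget suffices.
- **Shared Memory.** We characterize the budget by the number of memory states that can be reached. For exponentially weighted memory of any nonzero strength, it is $\Theta(\log\log(1/\varepsilon))$. Thus an arbitrarily small departure from independence can lower the budget exponentially.
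- **Timed Memory.** Suppose that private memory covers the last $r$ answers and that users share an unknown forgetting curve. Then the budget is exactly $r+2$ for all small $\varepsilon$. If the curve is known, each context may also have its own temperature and link function. If the curve is known, runs from perfect recall to none, and there is no private memory, two comparisons in each of $\tilde O(1/\varepsilon^2)$ contexts suffice.

## 2 Problem Setup

**Data model.** Let $\mathcal M$ be a finite set of models. Contexts are drawn independently from a population, and each is used once. A context has a utility function $u:\mathcal M\to[0,1]$. The target is the ranking by $\bar u(m)=\mathbb E[u(m)]$, and $\Delta=\min_{m\ne m'}|\bar u(m)-\bar u(m')|$ is its minimum gap.

In each context, the platform picks one pair $(m,m')$ and collects answers $y_1,\dots,y_d\in\{\pm1\}$, where $+1$ means that $m$ wins. Write $x=\beta(u(m)-u(m'))\in[-\beta,\beta]$, where $\beta>0$ is known. The answers satisfy

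$$\mathbb P(y_l=+1\mid\text{context, past})=\sigma(x+g_l),\qquad g_1=0. \tag{1}$$

We call $g_l$ the *memory term*. The model of Aiyer and Shao is $g_l\equiv0$.

**Memory models.** A *history* $h$ is the word of earlier answers. We write $-h$ for the word with every answer flipped and $+^k$ for a streak of $k$ wins. Fix known constants $\Gamma\ge1$, $\lambda\in(0,1)$ and $\kappa\in(0,\Gamma]$. A *private* quantity is unknown, may depend on the context and the pair, and may be arbitrarily correlated with the utilities.

1. *Private fading memory.* Here $g_l=a(h)$ for a private function $a$ with $a(-h)=-a(h)$. For every $k\ge0$, we require $|a(h)-a(h')|\le\Gamma\lambda^k$ whenever $h$ and $h'$ end in the same $k$ answers.

2. *Private correlated noise.* In place of (1), each answer has the BT marginal $\mathbb P(y_l=+1\mid\text{context})=\sigma(x)$ and is a fixed function of the current state of a private stationary Markov chain. The chain's transition operator $P$ and its projection $\Pi$ onto constants satisfy $\|P^j-\Pi\|_{L^2}\le\Gamma\lambda^j$ for $j\ge1$. One example is a user who copies their last answer with a private probability of at most $\lambda$.

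3. *Shared memory.* Here $g_l=s(h)$ for one known function $s$ with $|s|\le\Gamma$. (Comparing a model with itself gives $x=0$, so such comparisons measure $s$ directly.)

4. *Timed memory of order $r\ge1$.* Before question $l\ge2$, the platform chooses a delay $t_l\in[0,1]$, and
$$g_l=a(\text{last }\min\{r,l-1\}\text{ answers})+y_{l-1}f(t_l).$$
The function $a$ is private, with $a(-h)=-a(h)$ and $|a|\le\Gamma$. The *forgetting curve* $f$ is shared, unknown and $\Gamma$-Lipschitz, with $f(0)=0$ and $f(1)\le-\kappa$. For $r=1$, the last choice receives a private bonus that changes with the delay along a common curve.

**Ranking Recovery and Repetition Budget Complexity.** We adapt the complexity measure of Aiyer and Shao, allowing algorithms to choose pairs and delays adaptively.

**Definition 2.1 (repetition budget).** Fix a memory model and $\varepsilon,\delta\in(0,1/2)$. We say that $d$ comparisons *suffice* if, for every $\mathcal M$, there are a finite $n$ and an algorithm with the following property. It asks at most $d$ questions in each of $n$ contexts, and on every instance with $\Delta\ge\varepsilon$ it returns the correct ranking with probability at least $1-\delta$. The least such $d$ is $d^\star(\varepsilon,\delta)$.

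Throughout, $C>0$ and $\rho\in(0,1)$ denote constants that depend only on the fixed parameters of the model and may change from line to line. *Polynomially many contexts* means $n=O(|\mathcal M|\,\varepsilon^{-C}\log(|\mathcal M|/\delta))$. We do not optimize this exponent, which can be large.

## 3 Ranking Algorithms and Analyses

All our algorithms use the same aggregator. Each model is compared with a reference model, each context yields a statistic $Z$, and the models are sorted by their average statistic. The work lies in constructing an estimator $Z$ whose conditional mean is within $\beta\varepsilon/8$ of $x$ in every context.

### 3.1 Streak Estimator for Private Memory

Under private fading memory, let $a_+=\lim_k a(+^k)$. A long winning streak continues with log-odds $x+a_+$, and a long losing streak continues with log-odds $-x+a_+$. Half their difference is $x$.

Two obstacles prevent a direct use of this identity. First, estimating log-odds with bias $\varepsilon$ takes order $\log(1/\varepsilon)$ independent trials. Making two trials nearly independent takes order $\log(1/\varepsilon)$ intervening answers, which suggests a budget of $\log^2(1/\varepsilon)$. Second, conditioning on a long streak means dividing by a probability that is exponentially small and differs between contexts. Neither obstacle changes the order of the budget.

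**Theorem 3.1.** *Under private fading memory, and also under private correlated noise,*
$$d^\star(\varepsilon,\delta)=\Theta\left(\log\frac1\varepsilon\right).$$
*The upper bound is attained with polynomially many contexts.*

The proof, in Appendix C, expands $x$ in the long-run probabilities of finite words. We arrange the expansion so that the terms involving $j$ answers in total have size $O(\rho^j)$. We then expand the waiting periods between words in the same way. Only the *sum* of all word lengths and waiting periods needs to be of order $\log(1/\varepsilon)$.

### 3.2 Rational Estimator for Shared Memory

Put $w=e^x$. Under shared memory, the probability of an answer sequence is a rational function of $w$, and a history with memory value $v$ contributes a pole at $w=-e^{-v}$. Independent answers produce one pole of order $d$. With memory, different sequences produce different poles. One context follows only one sequence, but an estimator's expectation combines all of them.

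Let $m_d(v)$ be the maximum, over histories of length $d-1$, of the number of prefixes at which $s$ equals $v$. The empty word and the history itself count as prefixes. Define the *effective depth*
$$D_d=\sum_v m_d(v).$$
It always lies between $d$ and $2^d-1$.

**Theorem 3.2.** *There are constants $0<C_1<C_2$, depending only on $\beta$ and $\Gamma$, such that the following holds for every shared memory and all small $\varepsilon$. If $D_d\ge C_2\log(1/\varepsilon)$, then $d$ comparisons suffice. If $D_d\le C_1\log(1/\varepsilon)$, they do not.*

**Corollary 3.3.** *Fix $\gamma\ne0$.*

1. *If $s$ takes finitely many values, then $d^\star=\Theta(\log(1/\varepsilon))$.*
2. *If $s$ is $\gamma$ times the average of the earlier answers, then $d^\star=\Theta(\sqrt{\log(1/\varepsilon)})$.*
3. *If $s(y_1\cdots y_l)=\gamma\sum_{i=0}^{l-1}\lambda^i y_{l-i}$, then*
$$d^\star(\varepsilon,\delta)=\Theta\left(\log\log\frac1\varepsilon\right),$$
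*and this order is attained with polynomially many contexts. For $\lambda\le1/2$, more precisely, $d^\star=\log_2\log(1/\varepsilon)+O(1)$.*

The third case is the exponentially weighted loyalty variable of Guadagni and Little (1983).

### 3.3 Delay-Based Estimators

With control over delays, a single question can be asked at many different memory values across contexts. A signed combination of the functions $\sigma(\xi+s_j)$, for $D$ different shifts $s_j$, can approximate either $1$ or $\xi$ with error exponentially small in $D$.

Approximating $1$ lets us reweight the data as though the user had given an answer of our choosing. Doing this $r$ times sets the private memory to a winning streak or to a losing streak. Approximating $\xi$ on one further question then measures $x+a(+^r)$ or $x-a(+^r)$, and the two average to $x$. We learn the forgetting curve beforehand from an exact identity obtained by swapping two delays.

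**Theorem 3.4.** *Under timed memory of order $r$, $r+2$ comparisons suffice for every $\varepsilon$, with polynomially many contexts. There is $\varepsilon_0=\varepsilon_0(\beta,\Gamma)>0$ such that*
$$d^\star(\varepsilon,\delta)=r+2\qquad\text{for all }\varepsilon\le\varepsilon_0.$$

When the curve is known, it gives all contexts a common unit of utility, and the logistic link is no longer needed.

**Proposition 3.5.** *Consider timed memory of order $r$ with $f$ known. Replace $\sigma$ in (1) by a private distribution function $G$ with mean zero and variance at most $\Gamma$. Suppose that $G$ extends holomorphically to $|\operatorname{Im}z|<1/\Gamma$, with $|G|\le\Gamma$ there. Then $r+2$ comparisons suffice for every $\varepsilon$.*

For large enough $\Gamma$, this covers populations of logit and probit users with private temperatures in any fixed compact subset of $(0,\infty)$. No number of independent repetitions handles such populations, since those reveal only the product of inverse temperature and utility difference.

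In the simplest timed model, a constant budget is also compatible with a nearly parametric number of contexts.

**Theorem 3.6.** *Suppose that $g_2=y_1f(t)$, where $f$ is known and takes every value in $(0,\infty)$ as $t$ ranges over the available delays. Then two comparisons suffice for every $\varepsilon$, with*
$$n=O\left(\frac{|\mathcal M|}{\varepsilon^2}\log^2\frac1\varepsilon\,\log\frac{|\mathcal M|}{\delta}\right).$$
*For small $\varepsilon$, one comparison does not suffice.*

### 3.4 Lower Bounds on Repeated Comparisons

Each lower bound uses two models and two populations that generate the same data but have opposite rankings. For shared memory, the populations come from a divided difference that vanishes on all the relevant rational functions. The case $s\equiv0$ is the lower bound of Aiyer and Shao, and it gives the lower bound in Theorem 3.1.

For timed memory, we use contexts that anchor on their first answer with a private strength. The first answer stays in memory throughout the first $r+1$ questions, so each context reveals its later behavior on only one side of the anchor. The same construction shows that Theorem 3.1 needs memory to fade.

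**Proposition 3.7.** *If $g_l=\alpha y_1$ for all $l\ge2$, with a private $\alpha\in[-\Gamma,\Gamma]$, then $d^\star(\varepsilon,\delta)=\infty$ for all $\varepsilon\le\varepsilon_0$.*

## A Additional Related Works

The repetition budget, the reference-model aggregator, and the reduction of ranking to approximating log-odds come from Aiyer and Shao (2026). Gölz et al. (2025) allow correlated answers, but study multiplicative welfare guarantees instead of ranking recovery. Ge et al. (2026) obtain guarantees from few queries per voter under linear utilities. We place no structure on utilities beyond boundedness.

Our problem is also related to average effects in short panels. Chernozhukov et al. (2013) and Davezies et al. (2021) give bounds that shrink exponentially with the number of periods, the latter using polynomial approximation in the static logit model. Browning and Carro (2014) study fully heterogeneous first-order chains. In Theorem 3.1, each context instead has an infinite-dimensional parameter.

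Aguirregabiria and Carro (2024), Dano (2023), and Dobronyi et al. (2026) exploit the algebraic form of dynamic logit likelihoods. The last of these note that the common denominator can have exponentially large degree, and Lemma D.1 is a version of their observation. We are not aware of earlier results that turn it into matching doubly exponential error bounds.

Delays play the role of a special regressor (Lewbel, 2000). Fox et al. (2012) use analyticity to identify logit mixtures from limited covariate variation. Our setting differs because the direction of the shift is the user's own earlier answer, and the shift is added to a private memory term. Our calibration step follows the conditioning idea of Chamberlain (1985).

In Appendix C, the mixing argument is classical (Doeblin and Fortet, 1937). The closure lemma parallels results of Nacu and Peres (2005) for independent coins, and telescoping toward equilibrium appears in Glynn and Rhee (2014). Rational interpolation with prescribed poles is treated by Walsh (1969).

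## B General Lemmas

We use two classical facts. A function that is holomorphic and bounded on a fixed complex neighborhood of a compact interval is within $C\rho^l$ of a degree-$l$ polynomial on that interval (Bernstein's theorem). A degree-$l$ polynomial bounded by $1$ on a fixed nondegenerate interval has coefficients with absolute sum at most $C^{l+1}$.

**Lemma B.1.** *Suppose that $d$ questions yield a statistic $Z$ such that, in every context, $|\mathbb EZ-x|\le\beta\varepsilon/8$, $\mathbb EZ^2\le V$ and $|Z|\le B$. Then $d$ comparisons suffice, with*
$$n=O\left(|\mathcal M|\left(1+\frac V{\varepsilon^2}+\frac B\varepsilon\right)\log\frac{|\mathcal M|}\delta\right).$$

*Proof.* Fix a reference model $m_0$ and divide the contexts equally among the pairs $(m,m_0)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every average of $Z/\beta$ is within $\varepsilon/8$ of its mean. It is then within $\varepsilon/4$ of $\bar u(m)-\bar u(m_0)$. Sorting these averages, with score $0$ for $m_0$, gives the correct ranking. ∎

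For $s_1,\dots,s_D\in[-\Gamma,\Gamma]$, with repetitions allowed, define
$$Q(w)=\prod_{j=1}^D(1+e^{s_j}w),\qquad \mathcal V=\left\{x\mapsto\frac{N(e^x)}{Q(e^x)}:\ N\text{ a polynomial},\ \deg N\le D\right\}.$$

**Lemma B.2.** *Fix $X>0$. There are $\varphi,\psi\in\mathcal V$ with $\psi(-\infty)=0$ such that*
$$|\varphi(x)-x|\le X\rho^D\quad\text{and}\quad|\psi(x)-1|\le\rho^D\qquad\text{for }|x|\le X.$$
*Here $\rho$ depends only on $X$ and $\Gamma$. Suppose also that $\prod_{i\ne j}|s_i-s_j|\ge\theta^D$ for all $j$ and some fixed $\theta>0$. Then*
$$\varphi=c_0+\sum_jc_j\sigma(x+s_j),\qquad\psi=\sum_jb_j\sigma(x+s_j),$$
*with all coefficients at most $C^D$ in absolute value.*

*Proof.* Take $\psi=1-(1-e^{x-X})^D/Q(e^x)$. Its error is at most $(1-e^{-2X})^D$.

To construct $\varphi$, put $z=\tanh(x/2)$ and $v_j=\tanh(s_j/2)$. In this variable, $\mathcal V$ consists of the polynomials in $z$ of degree at most $D$ divided by $\prod_j(1+v_jz)$. Also
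$$x=\int_{-1}^1\frac z{1+vz}\,dv.$$
Define
$$R(z,v)=\prod_{j=1}^D\frac{z+v_j}{1+v_jz}\cdot\frac{v_j-v}{1-v_jv},\qquad\varphi=\int_{-1}^1\frac{z\,(1-R(z,v))}{1+vz}\,dv.$$
For $v\notin\{0,v_1,\dots,v_D\}$ we have $R(-1/v,v)=1$, so the factor $1+vz$ cancels and the integrand lies in $\mathcal V$. Hence $\varphi\in\mathcal V$. In each factor of $R$, the first fraction equals $\tanh((x+s_j)/2)$ and the second has modulus at most $1$. Therefore $|\varphi(x)-x|\le|x|\tanh^D((X+\Gamma)/2)$.

Both functions are bounded by a constant on $[-X,X]$, so their numerators $N$ have coefficients with absolute sum at most $C^D$. When the $s_j$ are distinct, partial fractions give the constant term $N(0)$, which is zero for $\psi$. The coefficient of $\sigma(x+s_j)$ is
$$-\frac{N(-e^{-s_j})}{\prod_{i\ne j}(1-e^{s_i-s_j})}.$$
The bound follows from $|1-e^{s_i-s_j}|\ge e^{-2\Gamma}|s_i-s_j|$. ∎

## C Streak Estimator

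All bounds in this section are uniform over the contexts allowed by the memory model under consideration.

### C.1 Long-Run Word Probabilities

**Lemma C.1.** *Under either private model, each context has a Banach space of functions containing $\mathbf 1$, operators $T_+,T_-$, and functionals $\nu,\pi$ with $\nu(\mathbf 1)=\pi(\mathbf 1)=1$, with the following properties. Write $T_u=T_{u_1}\cdots T_{u_k}$ for a word $u$, $M=T_++T_-$, and $\Pi\phi=\pi(\phi)\mathbf 1$. Then*
$$\mathbb P(y_1\cdots y_k=u)=\nu(T_u\mathbf 1),\qquad\|\mathbf 1\|,\|\nu\|,\|T_\pm\|\le C,\qquad\|M^j-\Pi\|\le C\rho^j.$$

*Proof.* For correlated noise, use $L^2$ of the stationary law, let $\nu=\pi$ be the stationary expectation, and put $T_y\phi=\mathbf 1\{\text{answer}=y\}\,P\phi$.

For fading memory, use functions on finite histories. Let $\operatorname{var}_k\phi$ be the supremum of $|\phi(h)-\phi(h')|$ over histories ending in the same $k$ answers. Put
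$$\operatorname{Lip}\phi=\sup_{k\ge0}\lambda^{-k}\operatorname{var}_k\phi,\qquad\|\phi\|=\|\phi\|_\infty+\operatorname{Lip}\phi.$$
Let $\nu$ be evaluation at the empty history, and set $(T_y\phi)(h)=\sigma(y(x+a(h)))\,\phi(hy)$. The probability formula and the norm bounds on $\mathbf 1,\nu,T_\pm$ follow directly.

Let $K=\Gamma/(1-\lambda)$, and suppose that $h,h'$ end in the same $k$ answers. Since $\log\sigma$ is $1$-Lipschitz, the probabilities of any continuation after $h$ and after $h'$ differ by a factor of at most $e^{K\lambda^k}$. The next $j$ answers can therefore be coupled to agree with probability at least $e^{-K\lambda^k}$. This gives
$$\operatorname{var}_k(M^j\phi)\le\lambda^{k+j}\operatorname{Lip}\phi+(1-e^{-K\lambda^k})\operatorname{var}_0\phi.$$
Put $\eta=e^{-K}/(2K)$ and $N(\phi)=\operatorname{var}_0\phi+\eta\operatorname{Lip}\phi$. Then
$$N(M^j\phi)\le(1-e^{-K}/2)\operatorname{var}_0\phi+(1+\eta)\lambda^j\operatorname{Lip}\phi.$$
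For a fixed $j$ with $(1+\eta)\lambda^j\le\eta/2$, the right side is at most $(1-e^{-K}/2)N(\phi)$. Iterating gives $N(M^j\phi)\le C\rho^j\|\phi\|$ for all $j$. The intervals $[\inf M^j\phi,\sup M^j\phi]$ are nested, so they shrink to a point $\pi(\phi)$. The last bound follows. ∎

Define $q_u=\pi(T_u\mathbf 1)$. This is the limiting probability of seeing the word $u$ at a late position.

### C.2 Expanding the Utility Difference

We consider polynomials in the variables $q_u$, for nonempty words $u$, with coefficients that do not depend on the context. The *weight* of a monomial $q_{u_1}\cdots q_{u_l}$ is the total length of its words. The weight of a polynomial is the largest weight of its monomials, and its *mass* is the sum of the absolute values of its coefficients.

Call a function $F$ of the context *accessible* if there are $C$ and $\rho$ with the following property. For every $j\ge0$, some polynomial of weight at most $j$ and mass at most $C^{j+1}$ is within $C\rho^j$ of $F$ in every context.

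A *series* is a formal sum $A(\zeta)=\sum_jA_j\zeta^j$ in which $A_j$ is a polynomial of weight at most $j$. Series are closed under sums and products. For $z>0$, put
$$|A|_z=\sum_j|A_j|z^j,\qquad\operatorname{mass}_zA=\sum_j\operatorname{mass}(A_j)z^j.$$
The first quantity is evaluated in a given context. Both are subadditive and submultiplicative. The truncation $[A]_j=A_0+\dots+A_j$ has weight at most $j$. For $0<z_1<1<z_0$, it satisfies
$$|A(1)-[A]_j|\le z_0^{-j}|A|_{z_0},\qquad\operatorname{mass}[A]_j\le z_1^{-j}\operatorname{mass}_{z_1}A. \tag{2}$$
It follows that $F$ is accessible if $F=A(1)$ for a series with $|A|_{z_0}\le C$ and $\operatorname{mass}_{z_1}A\le C$, for some such $z_0,z_1$. The converse follows by telescoping the approximating polynomials.

**Lemma C.2.** *Linear combinations and products of accessible functions are accessible. If $F$ is accessible and $\phi$ is analytic near a compact interval containing the range of $F$, then $\phi(F)$ is accessible.*

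*Proof.* The first claim follows from the characterization by series. For the second, take degree-$l$ polynomials $\phi_l$ with error $C\rho^l$ and absolute coefficient sum at most $C^{l+1}$. If $A$ is a series for $F$, then $|\phi_l(A)|_{z_0}$ and $\operatorname{mass}_{z_1}\phi_l(A)$ are at most $C^{l+1}$. By (2), $[\phi_l(A)]_j$ has error at most $C\rho^l+C^{l+1}z_0^{-j}$ and mass at most $C^{l+1}z_1^{-j}$. Choose $l=\lfloor\theta j\rfloor$ for a small constant $\theta>0$. ∎

**Lemma C.3.** *Under either private model, $x$ is accessible.*

*Proof.* Under correlated noise, $x=\operatorname{logit}q_+$, so Lemma C.2 applies.

Under fading memory, put $q_k=q_{+^k}$, $q_0=1$, $p_k=q_k/q_{k-1}$ and $b_k=1/p_k$. The number $p_k$ is a limit of averages of $\sigma(x+a(h))$ over histories ending in $+^{k-1}$. Since $|a|\le\Gamma$, we obtain
$$|\operatorname{logit}p_k|\le\beta+\Gamma,\qquad|\operatorname{logit}p_k-x-a_+|\le\Gamma\lambda^{k-1}.$$
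Thus $b_k$ converges geometrically to $b_\infty=1+e^{-x-a_+}$. Moreover, for a constant $C_0$,
$$\eta_k:=\frac{p_{k+1}}{p_k}-1=(q_{k+1}q_{k-1}-q_k^2)(b_1\cdots b_k)^2\qquad\text{satisfies}\qquad|\eta_k|\le C_0\lambda^k. \tag{3}$$
We use the recursion $b_{k+1}=b_k/(1+\eta_k)$ to build series for all the $b_k$, with bounds that do not depend on $k$.

*Choice of constants.* Choose $\theta>0$ with $\mu=\lambda(1+\theta)^4<1$, and put $e_k=C_0\mu^k$. Choose $k_0\ge1$ such that $e_{k_0}<1$ and
$$\prod_{k\ge k_0}\frac{1+e_k}{1-e_k}\le\sqrt{1+\theta}.$$

*Initial terms.* For $k\le k_0$, the probability $q_k$ is bounded away from zero, so $b_k=q_{k-1}/q_k$ is accessible by Lemma C.2. Take a series $A$ for it and define
$$B_k=\zeta^J[A]_J+\sum_{j>J}A_j\zeta^j.$$
Then $B_k(1)=b_k$. For large $J$, the value $[A]_J$ is uniformly close to $b_k\ge1$, and the tail is uniformly small for $\zeta$ near $1$. We can therefore choose first $J\ge1$ and then $z_0\in(1,1+\theta]$ so that, in every context,
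$$|B_k|_{z_0}\le\sqrt{1+\theta}\;b_k\qquad(k\le k_0).$$
These series have no constant term. Hence some $z_1\in(0,1/4]$ gives $\operatorname{mass}_{z_1}B_k\le1/2$ for all $k\le k_0$.

*Recursion.* For $k\ge k_0$, define
$$H_k=\zeta^{2k}(q_{k+1}q_{k-1}-q_k^2)(B_1\cdots B_k)^2,\qquad B_{k+1}=B_k\sum_{i\ge0}(-H_k)^i.$$
These are series, because the displayed difference has weight $2k$ and $H_k$ has no constant term. We claim that for every $k$,
$$B_k(1)=b_k,\qquad|B_k|_{z_0}\le(1+\theta)b_k,\qquad\operatorname{mass}_{z_1}B_k\le1. \tag{4}$$
Suppose that (4) holds up to an index $k\ge k_0$. By (3), $H_k(1)=\eta_k$ and
$$|H_k|_{z_0}\le z_0^{2k}(1+\theta)^{2k}|\eta_k|\le e_k.$$
The geometric series therefore converges, and $B_{k+1}(1)=b_{k+1}$. Since $b_k\le(1+e_k)b_{k+1}$,
$$\frac{|B_{k+1}|_{z_0}}{b_{k+1}}\le\frac{1+e_k}{1-e_k}\cdot\frac{|B_k|_{z_0}}{b_k}.$$
Multiplying these inequalities from $k_0$ onward proves the second part of (4) at $k+1$. For the third part, $\operatorname{mass}_{z_1}H_k\le2\cdot16^{-k}$, so
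$$\operatorname{mass}_{z_1}B_{k+1}\le\frac12\prod_{i\ge1}(1-2\cdot16^{-i})^{-1}\le1.$$

*Conclusion.* By (2) and (4), $[B_j]_j$ approximates $b_\infty$ with error $O(\lambda^j+z_0^{-j})$ and has mass at most $z_1^{-j}$. So $b_\infty$ is accessible. Its range lies in a compact subinterval of $(1,\infty)$, so $x+a_+=-\log(b_\infty-1)$ is accessible too. The same argument for losing streaks shows that $-x+a_+$ is accessible. Half the difference is $x$. ∎

### C.3 Formal Definition of the Estimator and Proof of Theorem 3.1

Take the polynomial of weight at most $j$ supplied by Lemma C.3. Each of its monomials has $l\le j$ factors, and
$$q_{u_1}\cdots q_{u_l}=\nu(\Pi T_{u_1}\Pi T_{u_2}\cdots\Pi T_{u_l}\mathbf 1).$$
Write $\Pi=\sum_{i\ge0}E_i$, where $E_0$ is the identity and $E_i=M^i-M^{i-1}$. By Lemma C.1, $\|E_i\|\le C\rho^i$. Expand all $l$ copies of $\Pi$, and discard the terms with $i_1+\dots+i_l>J$. Their total absolute value is at most
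$$C^{j+1}\sum_{i_1+\dots+i_l>J}\rho^{i_1+\dots+i_l}\le C^{j+1}\rho^{J/2}(1-\sqrt\rho)^{-l}.$$

At most $2^{J+l}$ terms remain. Each is a signed sum of at most $2^l$ expressions of the form
$$\nu(M^{i'_1}T_{u_1}\cdots M^{i'_l}T_{u_l}\mathbf 1),\qquad i'_1+\dots+i'_l\le J.$$
Such an expression is the probability that the words $u_1,\dots,u_l$ appear at specified positions among the first $j+J$ answers. Define $Z$ by replacing each of these probabilities with the indicator of its event, and summing with the coefficients of the polynomial.

The polynomial has mass at most $C^{j+1}$. Taking $J$ to be a large constant multiple of $j$ therefore gives $|\mathbb EZ-x|\le C\rho^j$ in every context, and $|Z|\le C^{j+1}$. With $j=O(\log(1/\varepsilon))$, Lemma B.1 proves the upper bound with polynomially many contexts.

Both private models contain all instances with independent answers. The lower bound is therefore the case $s\equiv0$ of Theorem 3.2. ∎

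## D Rational Estimator

### D.1 Proof of the Upper Bound in Theorem 3.2

**Lemma D.1.** *List each memory value $v$ exactly $m_d(v)$ times, and let $\mathcal V$ be the corresponding space from Appendix B. As functions of $x$, the probabilities of the answer sequences of length $d$ span $\mathcal V$.*

*Proof.* Let $\mathcal W$ be their span. It contains $1$ and the probability $P_h$ of every history of length at most $d$. For $|h|<d$,
$$P_{h-}=\frac{c_h\,w^{k}}{\prod_{h'\preceq h}(1+e^{s(h')}w)},$$
where $c_h>0$, $k\le|h|$ is the number of wins in $h$, and $h'$ ranges over the prefixes of $h$. This function lies in $\mathcal V$. Since $P_{h+}=P_h-P_{h-}$, induction gives $\mathcal W\subseteq\mathcal V$.

Let $i(h)$ count the prefixes of $h$ with memory value $s(h)$, and put $\chi_h=(1+e^{s(h)}w)^{-i(h)}$. The partial fraction expansion of $P_{h-}$ is a combination of the functions $\chi_{h'}$ with $h'\preceq h$. The coefficient of $\chi_h$ is nonzero, because the pole at $-e^{-s(h)}$ has order exactly $i(h)$. By induction on $|h|$, every $\chi_h$ lies in $\mathcal W$. Together with $1$, these functions span $\mathcal V$. ∎

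Apply Lemma B.2 with $X=\beta$. By Lemma D.1, we can write $\varphi=\sum_yZ(y)P_y$, where $y$ ranges over answer sequences of length $d$. The statistic $Z(y)$ has bias at most $\beta\rho^{D_d}$, and it is bounded because it takes finitely many values. Lemma B.1 completes the proof. ∎

### D.2 Proof of Corollary 3.3

If $s$ takes $N$ values, then $d\le D_d\le Nd$. This proves part 1.

In part 2, the memory value is determined by the length and the number of wins, so $D_d\le d(d+1)/2$. There are $\Omega(d^2)$ distinct fractions in $[0,1]$ with denominator below $d$, so $D_d=\Theta(d^2)$.

In part 3, the lower bound follows from $D_d\le2^d-1$. If $\lambda\le1/2$, distinct histories have distinct memory values. Indeed, in the difference of two values, the lowest-order nonzero term strictly exceeds the sum of the absolute values of the finitely many later terms. Thus $D_d=2^d-1$, which gives the precise statement.

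For general $\lambda$, fix $\ell$ with $\lambda^\ell\le1/3$. Consider the $D=2^k$ histories of length $\ell k$ whose answers are arbitrary at lags $0,\ell,\dots,(k-1)\ell$ and equal to $+1$ elsewhere. Given one of them, exactly $2^{k-1-i}$ others first differ from it at lag $i\ell$. Their memory values differ from its value by at least $|\gamma|\lambda^{i\ell}$. Since $\sum_i i2^{-1-i}\le1$, these $D$ values satisfy the separation condition of Lemma B.2 with $\theta=\min\{1,|\gamma|\}\lambda^\ell$.

It remains to estimate $B=\sigma(x+s(h))$ without bias, for each such $h$, by a statistic of controlled size. For a prefix $h'$, put $A=\sigma(x+s(h'))$ and $t=e^{s(h)-s(h')}$. Then
$$B=A\,[B+t(1-B)]=1-(1-A)\,[1-B+B/t].$$
Suppose that $Y$ has conditional mean $B$ given the history $h'y$. By these identities, the statistic
$$\begin{cases}\mathbf 1\{\text{the answer after }h'\text{ is }+1\}\,[Y+t(1-Y)],&y=+1,\\ 1-\mathbf 1\{\text{the answer after }h'\text{ is }-1\}\,[1-Y+Y/t],&y=-1,\end{cases}$$
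has conditional mean $B$ given $h'$. Start with the indicator that the answer after $h$ is $+1$, and work backward to the empty history. This gives an unbiased estimator of $B$ that uses $\ell k+1$ answers and is bounded by $C^{\ell k+1}$.

Combine these estimators with the coefficients of $\varphi$, taking $D=\Theta(\log(1/\varepsilon))$. The result uses $O(\log\log(1/\varepsilon))$ answers, has bias at most $\beta\varepsilon/8$, and is bounded by $\varepsilon^{-C}$. Apply Lemma B.1. ∎

## E Delay-Based Estimators

### E.1 Formal Definition and Proof of the Upper Bound in Theorem 3.4

**Estimator.** Let $s_j=-\kappa j/D$ for $j=1,\dots,D$. These values lie in the range of $f$. They satisfy the separation condition of Lemma B.2, because
$$\prod_{i\ne j}|s_i-s_j|=(\kappa/D)^{D-1}(j-1)!\,(D-j)!\ge\left(\frac{\kappa}{2D}\right)^{D-1}(D-1)!.$$
For each sign $e\in\{\pm1\}$, that lemma gives coefficients bounded by $C^D$ such that, for $|\xi|\le\beta+\Gamma$,
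$$\sum_jb^e_j\sigma(\xi+es_j)=1+O(\rho^D),\qquad c^e_0+\sum_jc^e_j\sigma(\xi+es_j)=\xi+O(\rho^D). \tag{5}$$

Suppose first that we know delays at which $f$ equals each $s_j$. Draw $J_2,\dots,J_{r+2}$ independently and uniformly from $\{1,\dots,D\}$. Before question $l$, use the delay for $s_{J_l}$. For $v\in\{\pm1\}$, define
$$Z_v=\left(\prod_{l=2}^{r+1}D\,b^{\,vy_{l-1}}_{J_l}\mathbf 1\{y_l=v\}\right)\left(c_0^v+D\,c^v_{J_{r+2}}\mathbf 1\{y_{r+2}=+1\}\right),$$
and put $Z=(Z_{+1}+Z_{-1})/2$. Then $|Z|\le C^D$.

**Bias.** Condition on the context and on $y_1$. The statistic $Z_v$ vanishes unless $y_2=\dots=y_{r+1}=v$. Along this path, the private term at question $l$ is a fixed number $a_l$ that does not depend on the delays. The probability of answering $v$ is
$$\sigma\big(v(x+a_l)+vy_{l-1}s_{J_l}\big).$$
The expectation of $Z_v$ therefore factors over the questions. By (5), each of the first $r$ factors is $1+O(\rho^D)$. At the last question the private term is $v\,a(+^r)$, so the last factor is $x+v\,a(+^r)+O(\rho^D)$. Averaging over $v$ gives $\mathbb EZ=x+O(\rho^D)$. Choose $D=O(\log(1/\varepsilon))$ to make the bias at most $\beta\varepsilon/16$.

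**Calibration.** On separate contexts and any fixed pair, set $t_2=\dots=t_r=0$ and consider the event
$$E=\{y_1=\dots=y_{r+1}=+1,\ y_{r+2}=-1\}.$$
Compare the delay choices $(t_{r+1},t_{r+2})=(t,0)$ and $(0,t)$. In a context with $\xi=x+a(+^r)$, the ratio of the two probabilities of $E$ is
$$\frac{\sigma(\xi+f(t))\,\sigma(-\xi)}{\sigma(\xi)\,\sigma(-\xi-f(t))}=e^{f(t)}.$$
This ratio is the same in every context, so it is also the ratio of the population probabilities. Both probabilities are at least $\sigma(-\beta-2\Gamma)^{r+2}$.

By Hoeffding's inequality, $O(\eta^{-3}\log(1/(\eta\delta)))$ contexts estimate $f$ within $\eta$ at every point of a grid of mesh $\eta$, with probability at least $1-\delta/2$. For each $j$, choose the grid point whose estimate is closest to $s_j$. The true value of $f$ there is within $(\Gamma+2)\eta$ of $s_j$.

Using these delays changes the law of the answers by at most $(r+1)(\Gamma+2)\eta$ in total variation. It therefore changes $\mathbb EZ$ by at most $C^D\eta$. Taking $\eta=\varepsilon^{C}$ for a large enough $C$ makes this at most $\beta\varepsilon/16$. Lemma B.1, applied to fresh contexts with failure probability $\delta/2$, completes the proof. ∎

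### E.2 Proof of Proposition 3.5

We need versions of (5) that hold uniformly over $G$. Fix $S>0$ and a sign $e$, and let $\phi$ be holomorphic and bounded by $\Gamma+1$ on the strip. The map $\zeta(s)=\tanh(\pi\Gamma s/4)$ sends the strip conformally onto the unit disc. Put
$$\zeta_j=\zeta(es_j),\qquad B(\zeta)=\prod_{j=1}^D\frac{\zeta-\zeta_j}{1-\zeta_j\zeta}.$$
Write $\tilde\phi$ for $\phi$ transported to the disc, and fix $\zeta=\zeta(s)$. Apply the residue theorem to $z\mapsto\tilde\phi(z)/(B(z)(z-\zeta))$ on circles approaching the unit circle, where $|B|=1$. This gives
$$\left|\phi(s)-\sum_j\frac{B(\zeta)}{B'(\zeta_j)(\zeta-\zeta_j)}\,\phi(es_j)\right|\le\frac{(\Gamma+1)|B(\zeta)|}{1-|\zeta|},$$
with the coefficients extended continuously at the nodes. For $s\in[-S,S]$, the points $\zeta$ and $\zeta_j$ stay in a fixed compact subset of $(-1,1)$. The right side therefore tends to zero uniformly as $D\to\infty$. The coefficients are real and do not depend on $\phi$.

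Apply this to $\phi(s)=G(\xi+s)$ and to $1-\phi$. Linear combinations of their values at the nodes, plus a constant in the last case, then approximate
$$G(\xi+S),\qquad1-G(\xi-S),\qquad\int_{-S}^SG(\xi+s)\,ds-S.$$
By Chebyshev's inequality, the first two tend to $1$ as $S\to\infty$, uniformly in $G$ and in $|\xi|\le\beta+\Gamma$. If $N\sim G$, the third is the mean of $\xi-N$ clipped to $[-S,S]$. It differs from $\xi$ by at most $(\xi^2+\Gamma)/S$.

Choosing first $S$ and then $D$ gives weights that approximate $1$ from either answer, and weights that approximate $\xi$, to any accuracy and for either sign $e$. Use them in the estimator of Section E.1, with $e=y_{l-1}$ and target answer $v$. The same factorization bounds the bias, and Lemma B.1 applies. ∎

### E.3 Proof of Theorem 3.6

For $\tau\in(0,1)$, choose a delay with $e^{-f(t)}=\tau$. Put $p=\sigma(x)$ and $w=e^x$. Then
$$\mathbb P(y_1=-1,y_2=+1)=\frac{\tau p}{1+\tau w},\qquad\mathbb P(y_1=+1,y_2=-1)=\frac{\tau(1-p)}{1+\tau/w}.$$
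In particular, the two answers differ with probability at most $\tau$. Define
$$Y_\tau=\frac{y_1}\tau-\frac{(1-\tau)(y_2-y_1)}{2\tau^2}.$$
Substitution gives
$$\mathbb EY_\tau=\frac w{1+\tau w}-\frac1{w+\tau},\qquad\int_0^1\mathbb EY_\tau\,d\tau=x.$$
Also $\mathbb EY_\tau^2\le4\tau^{-3}$ and $|Y_\tau|\le2\tau^{-2}$.

Let $\tau_1<\dots<\tau_K$ be the Gauss–Legendre nodes on $[0,1]$, with weights $\omega_j$. The weights are positive, and the rule is exact for polynomials of degree below $2K$. The function $\tau\mapsto\mathbb EY_\tau$ is holomorphic and bounded near $[0,1]$, uniformly for $|x|\le\beta$. Hence
$$\Big|\sum_j\omega_j\mathbb EY_{\tau_j}-x\Big|\le C\rho^K.$$

Write $\tau_j=\sin^2(\theta_j/2)$, with $\tau_0=0$ and $\tau_{K+1}=1$. Bruns's inequalities and the Chebyshev–Markov–Stieltjes separation theorem (Szegő, 1975, Theorems 6.21.2 and 3.41.1) give
$$\frac{(2j-1)\pi}{2K+1}\le\theta_j\le\frac{2j\pi}{2K+1},\qquad\omega_j\le\tau_{j+1}-\tau_{j-1}.$$
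Thus $\tau_j=\Theta(j^2/K^2)$ and $\omega_j=O(j/K^2)$, so $A:=\sum_j\omega_j\tau_j^{-3/2}=O(K)$.

Draw $J$ with $\mathbb P(J=j)=\omega_j\tau_j^{-3/2}/A$, and put $Z=A\tau_J^{3/2}Y_{\tau_J}$. Its bias is at most $C\rho^K$, its second moment is at most $4A^2=O(K^2)$, and $|Z|=O(K^2)$. Lemma B.1 with $K=O(\log(1/\varepsilon))$ gives the stated bound on $n$.

A single answer is an ordinary BT comparison. The last claim is therefore the case $d=1$ of the lower bound in Theorem 3.2. ∎

## F Lower Bounds

Throughout this section there are two models. A value $x\in[-\beta,\beta]$ is realized by the utilities $(1\pm x/\beta)/2$.

**Lemma F.1.** *Fix the shared part of the memory model. Let $\mu$ be a nonzero, finitely supported signed measure on admissible contexts, with total variation norm $\|\mu\|$. Suppose that, for every choice of delays, the probability of every answer sequence of length $d$ integrates to zero under $\mu$. If $|\int x\,d\mu|\ge2\beta\varepsilon\|\mu\|$, then $d$ comparisons do not suffice.*

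*Proof.* Summing over answer sequences shows that $\mu$ has total mass zero. Normalize its positive and negative parts to probability measures, and let $x_+$ and $x_-$ be their means of $x$. Then $|x_+-x_-|\ge4\beta\varepsilon$.

Mix each measure, with weight $1/2$, with the same admissible context having $x=-(x_++x_-)/2$. The resulting populations have means $\pm(x_+-x_-)/4$. They therefore have opposite rankings and gaps of at least $\varepsilon$.

For every choice of delays, the two populations assign the same probability to each answer sequence. An adaptive algorithm only multiplies these probabilities by those of its own decisions, which depend on the observed past alone. Its output thus has the same law under both populations, and it errs on one of them with probability at least $1/2$. ∎

### F.1 Proof of the Lower Bound in Theorem 3.2

Let $D=D_d$, let $Q$ be the denominator for the space in Lemma D.1, and put $L=2D+1$. Take equally spaced points $w_0<\dots<w_L$ from $e^{-\beta}$ to $e^\beta$, with spacing $\eta$. Let $\mu$ assign mass
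$$\frac{Q(w_i)^2}{\prod_{l\ne i}(w_i-w_l)}$$
to the context with $x=\log w_i$. Integration against $\mu$ multiplies a function of $w$ by $Q^2$ and takes its divided difference of order $L$. It annihilates $\mathcal V$, because $NQ$ has degree below $L$.

Now use
$$\log w=\int_0^\infty\left(\frac1{1+t}-\frac1{w+t}\right)dt.$$
The function $Q(w)^2/(w+t)$ differs from $Q(-t)^2/(w+t)$ by a polynomial in $w$ of degree below $L$. The divided difference of $1/(w+t)$ is $(-1)^L/\prod_i(w_i+t)$. Since $L$ is odd,
$$\int x\,d\mu=\int_0^\infty\frac{Q(-t)^2}{\prod_i(w_i+t)}\,dt\ge C^{-D}.$$
The inequality follows by restricting to $t\le e^{-\Gamma}/2$, where $Q(-t)\ge2^{-D}$. On the other hand,
$$\|\mu\|\le Q(e^\beta)^2\,\frac{2^L}{L!\,\eta^L}\le C^D,$$
because $\eta L=e^\beta-e^{-\beta}$. Lemma F.1 therefore applies whenever $C^{-2D}\ge2\beta\varepsilon$. ∎

### F.2 Proof of the Lower Bound in Theorem 3.4 and of Proposition 3.7

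Under timed memory, let $a$ equal $\alpha$ times the oldest answer in its window. For $2\le l\le r+1$, the window is the whole history, so the private term is $\alpha y_1$. In Proposition 3.7, this holds for every $l\ge2$.

Put $\xi=x+\alpha$, $\xi'=x-\alpha$, and $W(\xi,\xi')=e^{\xi/2}+e^{-\xi'/2}$. Then
$$\sigma(x)=\frac{e^{\xi/2}}W,\qquad\sigma(-x)=\frac{e^{-\xi'/2}}W.$$
After $y_1=+1$, the later answers depend on the context only through $\xi$. After $y_1=-1$, they depend on it only through $\xi'$. Hence, for any delays, $W$ times the probability of an answer sequence is a function of $\xi$ alone or of $\xi'$ alone.

Let $b=\min\{\beta,\Gamma\}$. For $i,j\in\{0,1\}$, let $\mu$ assign mass $(-1)^{i+j}W(ib,jb)$ to the context $(\xi,\xi')=(ib,jb)$. These four contexts are admissible, and $\mu$ annihilates the probability of every answer sequence. Since $x=(\xi+\xi')/2$,
$$\int x\,d\mu=b\,(\cosh(b/2)-1),\qquad\|\mu\|=4\,(\cosh(b/2)+1).$$
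Their ratio is $(b/4)\tanh^2(b/4)$. Lemma F.1 proves both claims with
$$\varepsilon_0=\frac b{8\beta}\tanh^2\frac b4.\qquad∎$$
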